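\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Sig}{\sigma^2}
\newcommand{\parallelsum}{\mathbin{\!/\mkern-5mu/\!}}
\newcommand{\topt}{t^{(1)}_{\mathrm{opt}}}
\newcommand{\Tc}[1]{T_{#1,\mathrm{crit}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Measurement Times for a Scalar Brownian Motion: a Short Proof for Any Number of Measures in a Prescribed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar Brownian motion is tracked by a Kalman filter during a finite period. Each of $n$ sensors, with independent Gaussian errors of possibly different variances, is used once, in a prescribed order. For $n=2$, Aksenov, Amblard, Michel and Jutten showed that a single schedule minimizes the mean variance of the filter, and that its instants are continuous nondecreasing functions of the duration. This article gives a short elementary proof, which holds for every $n$ and treats all regimes at once. The formulas for one and two measures are recovered. For positive variances, the optimal schedule is also shown to be the only coordinatewise local minimum.
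\end{abstract}

\begin{IEEEkeywords}
Brownian motion, Kalman filter, optimal sampling, water-filling.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} observer who can afford only a few noisy readings of a drifting quantity has to decide when to take them. An early reading is useful for a long time, while a late one removes more of the accumulated uncertainty. The decisions are coupled, since a noisy reading changes the error variance at every later time. Even for a Brownian motion, it is therefore not obvious that the best schedule is unique, or that a longer period of observation never calls for an earlier measure.

\subsection{Previous work}

Sensors with different noise levels and regular sampling grids are compared through the asymptotic variance of the filter in \cite{Bourrier}. For a random walk in discrete time with costly observations and a discounted criterion, it is optimal to observe when the variance exceeds a threshold \cite{DanceSilander}. On a finite period, with exact measures and a known initial state, the best deterministic schedule for a Brownian motion is the regular one \cite[Sec.~3.1]{Rabi}.

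The problem treated here is due to Aksenov, Amblard, Michel and Jutten, who solved it for one measure in \cite{LVA} and for two in \cite{AAMJ}. Their main result \cite[Theorem~8]{AAMJ} states that, for two measures and positive variances, the optimal schedule is unique and depends continuously and monotonically on the duration. Their argument examines separately the simultaneous measures, the schedules which start at time zero, and the interior schedules. It passes through the one-measure formula, the largest root of a cubic, the monotonicity of this root in the initial variance, and the intersection of two curves \cite[Lemma~1, Corollary~2, Theorems~5--7]{AAMJ}. Most of the proofs are deferred to a technical report, which was not consulted for the present article. The case $n>2$ is left open in \cite{AAMJ}.

\subsection{Contributions of the paper}

The theorem of \cite{AAMJ} is proved for any number of measures and any nonnegative variances (Theorem~\ref{thMain}). The unknowns are taken to be the variances just before the measures, instead of the instants. The cost and the duration then become sums of functions of one variable. The whole proof consists of one derivative and one elementary inequality (Lemma~\ref{lemLevel}), and uses none of the intermediate results listed above.

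Minimizing a separable sum term by term with a multiplier is a classical method \cite{Everett}, and the solution has the familiar water-filling form \cite[Example~5.2]{Boyd}. The idea of computing the duration from the optimal schedule, instead of the converse, already appears in \cite[Eq.~(19)]{AAMJ}. What is added here is the change of variables, together with the observation that the termwise minimizers respect the order of the measures.

Section~\ref{secModel} recalls the model. Section~\ref{secN} proves the main theorem and then, as a complement, extends to every $n$ the uniqueness of the coordinatewise local minimum \cite[Theorem~9]{AAMJ}. Section~\ref{secSmall} derives the explicit formulas of \cite{AAMJ} from the main theorem.

\section{Model and Optimization Objective}
\label{secModel}

\subsection{The model}

Let $\theta(t)$, $t\in[0,T]$, be a real Brownian motion with variance $\Sig>0$ per unit time, whose initial value is Gaussian with variance $v_0\geqslant0$. Sensor $k$ returns $\theta(t_k)$ plus a centered Gaussian error of variance $v_k\geqslant0$. The errors, the initial value and the increments are independent. A \emph{schedule of duration $T$} is a vector $(t_1,\dots,t_n)$ with
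\[
0=t_0\leqslant t_1\leqslant\dots\leqslant t_n\leqslant t_{n+1}=T.
\]
The error variance $v(t)$ of the Kalman filter starts from $v_0$ and has slope $\Sig$ between the measures. The $k$th measure replaces its current value $a$ by
\[
f_k(a)=a\parallelsum v_k=\frac{av_k}{a+v_k},
\]
where $0\parallelsum0=0$. Simultaneous measures are processed in the order of their indices. Each $f_k$ is continuous on $[0,\infty)$, and
\begin{equation}
\label{eqDf}
f_k'(a)=f_k(a)^2/a^2\in[0,1)\qquad(a>0).
\end{equation}
In particular, $f_k(a)$ and $a-f_k(a)$ are nondecreasing in $a$.

\subsection{The optimization criterion}

The cost to be minimized over the schedules of duration $T$ is
\[
J(t_1,\dots,t_n)=\int_0^Tv(t)\,dt.
\]
Replacing the time $t$ by $\Sig t$ makes the slope equal to $1$ and multiplies the cost by a constant. \emph{All formulas below are written for $\Sig=1$.} The general ones are obtained by replacing each instant or duration $t$ by $\Sig t$.

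\subsection{Notation}

Denote by $a_k$ and $b_k=f_k(a_k)$ the variances just before and just after the $k$th measure. Put $b_0=v_0$, and let $a_{n+1}$ be the final variance. The numbers $a_1,\dots,a_{n+1}$ are called the \emph{peaks} of the schedule. Since $t_k-t_{k-1}=a_k-b_{k-1}$, they determine the instants and the duration:
\begin{equation}
\label{eqTimes}
t_k=a_k-v_0+\sum_{j=1}^{k-1}\bigl(a_j-f_j(a_j)\bigr),\quad1\leqslant k\leqslant n+1.
\end{equation}
For the same reason, nonnegative numbers $a_1,\dots,a_{n+1}$ are the peaks of a schedule, of some duration, if and only if
\begin{equation}
\label{eqOrder}
a_1\geqslant v_0,\qquad a_{k+1}\geqslant f_k(a_k)\quad(1\leqslant k\leqslant n).
\end{equation}
Define $m_1=v_0$ and $m_{k+1}=f_k(m_k)$. Thus $m_k$ is the variance left by the first $k-1$ measures when they are all taken at time zero. By induction, \eqref{eqOrder} implies
\begin{equation}
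\label{eqFloor}
a_k\geqslant m_k\qquad(1\leqslant k\leqslant n+1).
\end{equation}

\section{The optimal instants of $n$ measures}
\label{secN}

\subsection{Overview of the results}

For $1\leqslant k\leqslant n$, define the \emph{level} of a peak $a>0$ by
\begin{equation}
\label{eqLevel}
h_k(a)=\frac{a^3-b^3}{a^2-b^2},\qquad\text{where }b=f_k(a),
\end{equation}
and put $h_k(0)=0$. For the last peak, put $h_{n+1}(a)=a$. These functions are increasing bijections of $[0,\infty)$ by Lemma~\ref{lemLevel} below. The optimal schedule gives all peaks a common level $\lambda$, as far as \eqref{eqFloor} allows. Namely, for $\lambda\geqslant m_{n+1}$ let
\begin{equation}
\label{eqAlpha}
\alpha_k(\lambda)=\max\bigl(m_k,h_k^{-1}(\lambda)\bigr),\quad1\leqslant k\leqslant n+1,
\end{equation}
so that $\alpha_{n+1}(\lambda)=\lambda$. Let $\tau_k(\lambda)$ be the right-hand side of \eqref{eqTimes} evaluated at these peaks.

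\begin{theorem}
\label{thMain}
Let $n\geqslant1$ and $v_0,\dots,v_n\geqslant0$. For every $T\geqslant0$, the cost $J$ has exactly one minimizer among the schedules of duration $T$. It is given by $t_k=\tau_k(\lambda)$, where $\lambda\geqslant m_{n+1}$ is the unique solution of $\tau_{n+1}(\lambda)=T$.

Each optimal instant $t_k$ is a continuous nondecreasing function of $T$. It equals zero up to the critical duration
\[
\Tc{k}=\tau_{n+1}\bigl(h_k(m_k)\bigr)
\]
and is strictly increasing from there on.
\end{theorem}

The case $n=2$ contains \cite[Theorem~8]{AAMJ}, where ``increasing'' is necessarily meant in the wide sense. The proof is completed in Subsection~\ref{ssecProof}.

The following notion is used in \cite{AAMJ} for studying coordinate descent.

\begin{definition}
A schedule is a \emph{coordinatewise local minimum} (CWLM) if, for each $k$, the instant $t_k$ is a local minimizer of $J$ on $[t_{k-1},t_{k+1}]$ when the other instants are held fixed.
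\end{definition}

\begin{theorem}
\label{thCWLM}
Let $n\geqslant1$ and $T,v_0,\dots,v_n>0$. The optimal schedule is the only CWLM of $J$.
\end{theorem}

This complement is proved in Subsection~\ref{ssecCWLM}. It is not needed for Theorem~\ref{thMain}.

\subsection{Strategy of proof}

For fixed $T$, minimizing $J$ is the same as minimizing $J-\lambda T$, which is a sum with one term for each peak. The values \eqref{eqAlpha} minimize these terms separately under the weak constraints \eqref{eqFloor}. It remains to see that they satisfy the true constraints \eqref{eqOrder}, and this is the role of inequality \eqref{eqKey}.

\subsection{The levels of consecutive measures}

\begin{lemma}
\label{lemLevel}
Each $h_k$ is a continuous, strictly increasing bijection of $[0,\infty)$. For $1\leqslant k\leqslant n$ and $a\geqslant0$,
\begin{equation}
\label{eqKey}
h_{k+1}\bigl(f_k(a)\bigr)\leqslant h_k(a),
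\end{equation}
and the inequality is strict if $a>0$.
\end{lemma}

\begin{proof}
Let $k\leqslant n$, $a>0$ and $b=f_k(a)\in[0,a)$. Then
\begin{equation}
\label{eqTwoForms}
h_k(a)=a+\frac{b^2}{a+b}=b+\frac{a^2}{a+b}.
\end{equation}
The first form shows that this expression increases with $b$, and the second that it increases strictly with $a$. As $f_k$ is nondecreasing, $h_k$ is strictly increasing.

The first form also gives $a\leqslant h_k(a)\leqslant\frac32a$. Hence $h_k$ is continuous at $0$ and unbounded, so it is a bijection. These bounds hold trivially for $a=0$ and for $h_{n+1}$. The second form now gives
\[
h_k(a)>b+\tfrac12a>\tfrac32b\geqslant h_{k+1}(b).
\]
For $a=0$, both sides of \eqref{eqKey} vanish.
\end{proof}

\subsection{Proof of Theorem \ref{thMain}}
\label{ssecProof}

\emph{1) Every $\lambda\geqslant m_{n+1}$ defines a schedule.}
Clearly $\alpha_1(\lambda)\geqslant v_0$. By \eqref{eqKey} at the point $a=h_k^{-1}(\lambda)$,
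\begin{align*}
f_k(\alpha_k(\lambda))&=\max\bigl(m_{k+1},f_k(h_k^{-1}(\lambda))\bigr)\\
&\leqslant\max\bigl(m_{k+1},h_{k+1}^{-1}(\lambda)\bigr)=\alpha_{k+1}(\lambda).
\end{align*}
So \eqref{eqOrder} holds, and $(\tau_1(\lambda),\dots,\tau_n(\lambda))$ is a schedule of duration $\tau_{n+1}(\lambda)$ with peaks $\alpha_k(\lambda)$.

\smallskip
\emph{2) Dependence on the duration.}
Put $\lambda_k=h_k(m_k)$. By \eqref{eqKey} at the points $m_k$,
\[
\lambda_1\geqslant\lambda_2\geqslant\dots\geqslant\lambda_{n+1}=m_{n+1}.
\]
Every term of \eqref{eqTimes} is continuous and nondecreasing in its peak, so $\tau_k$ is continuous and nondecreasing. For $\lambda\leqslant\lambda_k$, one has $\alpha_j(\lambda)=m_j$ for all $j\leqslant k$, and \eqref{eqTimes} telescopes to $\tau_k(\lambda)=0$. For $\lambda\geqslant\lambda_k$, the function $\alpha_k=h_k^{-1}$ increases strictly to infinity, and so does $\tau_k$.

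In particular, $\tau_{n+1}$ is an increasing homeomorphism from $[m_{n+1},\infty)$ onto $[0,\infty)$. Thus each $T$ determines a unique $\lambda$, and the functions $\tau_k\circ\tau_{n+1}^{-1}$ depend on $T$ as stated.

\smallskip
\emph{3) Optimality and uniqueness.}
Fix $T$ and the corresponding $\lambda$. Consider any schedule of duration $T$, with peaks $a_k$. Between $t_k$ and $t_{k+1}$ the variance runs from $b_k$ to $a_{k+1}$ at unit speed, so
\begin{align}
J-\lambda T&=\sum_{k=0}^n\int_{b_k}^{a_{k+1}}(x-\lambda)\,dx\notag\\
&=\sum_{k=1}^nG_k(a_k)+\frac{(a_{n+1}-\lambda)^2-(v_0-\lambda)^2}2,\label{eqSplit}
\end{align}
where $G_k(a)=\frac12(a-\lambda)^2-\frac12(f_k(a)-\lambda)^2$. For $a>0$ and $b=f_k(a)$, formulas \eqref{eqDf} and \eqref{eqLevel} give
\[
G_k'(a)=a-\lambda-\frac{b^2}{a^2}(b-\lambda)=\Bigl(1-\frac{b^2}{a^2}\Bigr)\bigl(h_k(a)-\lambda\bigr).
\]
This has the sign of $a-h_k^{-1}(\lambda)$. Hence $\alpha_k(\lambda)$ is the only minimizer of $G_k$ on $[m_k,\infty)$. Likewise, $\alpha_{n+1}(\lambda)=\lambda$ is the only minimizer of the last term of \eqref{eqSplit}.

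By \eqref{eqFloor}, the schedule considered therefore costs at least as much as the schedule of step~1. Equality requires the same peaks and hence, by \eqref{eqTimes}, the same instants.\hfill$\square$

\subsection{Coordinatewise local minima}
\label{ssecCWLM}

\begin{proof}[Proof of Theorem \ref{thCWLM}]
Write $H_k=h_k(a_k)$ and, for $k\leqslant n$, $\rho_k=f_k'(a_k)\in(0,1)$. By \eqref{eqDf} and \eqref{eqLevel}, $(1-\rho_k)H_k=a_k-\rho_kb_k$. Let $S_k$ be the derivative of $\int_{t_k}^Tv(t)\,dt$ with respect to the starting value $b_k$, the instants being fixed. The chain rule gives
\[
S_n=T-t_n,\qquad S_{k-1}=t_k-t_{k-1}+\rho_kS_k.
\]
To first order, delaying the $k$th measure by $\varepsilon$ adds $(a_k-b_k)\varepsilon$ to the integral over $[t_k,t_k+\varepsilon]$, and changes the variance at $t_k+\varepsilon$ from $b_k+\varepsilon$ to $b_k+\rho_k\varepsilon$. Hence $\partial J/\partial t_k=a_k-b_k-(1-\rho_k)S_k$ at interior schedules. The formula extends to all schedules, because $J$ is a rational function with no pole on their domain. In terms of $L_k=b_k+S_k$, these relations read
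\begin{gather}
\partial J/\partial t_k=(1-\rho_k)(H_k-L_k),\label{eqGrad}\\
L_n=a_{n+1},\qquad L_{k-1}=(1-\rho_k)H_k+\rho_kL_k.\label{eqBack}
\end{gather}
Moreover, by \eqref{eqKey},
\begin{equation}
\label{eqTie}
t_k=t_{k+1}\implies H_k>H_{k+1}\qquad(1\leqslant k\leqslant n).
\end{equation}

The optimal schedule is obviously a CWLM. Conversely, take a CWLM and put $\lambda=a_{n+1}=H_{n+1}$. By Theorem~\ref{thMain}, it suffices to show that $a_j=\alpha_j(\lambda)$ for all $j$. Let $p\in\{0,\dots,n\}$ be the least index such that $H_j=\lambda$ for all $j>p$. For these $j$, the claim follows from \eqref{eqFloor}.

Suppose $p\geqslant1$. Then $L_p=\lambda\neq H_p$ by \eqref{eqBack}. In fact $H_p>L_p$: this follows from \eqref{eqGrad} if $t_p<t_{p+1}$, and from \eqref{eqTie} otherwise. Now, whenever $H_k>L_k$, decreasing $t_k$ would lower the cost, so $t_k=t_{k-1}$. If $k\geqslant2$, then \eqref{eqTie} and \eqref{eqBack} give $H_{k-1}>H_k>L_{k-1}$, and the argument repeats. Thus $t_1=\dots=t_p=0$ and $H_1>\dots>H_p>\lambda$. For $j\leqslant p$ this means $a_j=m_j>h_j^{-1}(\lambda)$, so $a_j=\alpha_j(\lambda)$.
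\end{proof}

\section{The optimal instants of one and two measures}
\label{secSmall}

The formulas of this section are those of \cite[Proposition~1, Theorems~5--7]{AAMJ}. Here they are consequences of the main theorem. They are obtained from the following criterion: \emph{a schedule with $t_1>0$ is optimal if and only if}
\begin{equation}
\label{eqEqual}
h_1(a_1)=\dots=h_n(a_n)=a_{n+1}.
\end{equation}
Indeed, $\tau_1(\lambda)>0$ forces $\lambda>\lambda_1\geqslant\lambda_k$, so $\alpha_k(\lambda)=h_k^{-1}(\lambda)$ for all $k$. Conversely, \eqref{eqEqual} and \eqref{eqFloor} give $a_k=\alpha_k(a_{n+1})$ for all $k$.

\subsection{One measure}

\begin{corollary}
Let $n=1$, $T>0$ and $v_0,v_1\geqslant0$. The optimal instant is $\topt(T,v_0,v_1)=\max(0,t^*)$, where
\[
t^*=\frac{T-3v_0-3v_1+\sqrt{(T+v_0+5v_1)^2-16v_1^2}}4.
\]
\end{corollary}

\begin{proof}
Let $t>0$ and $a=v_0+t$. By \eqref{eqEqual}, $t$ is the optimal instant if and only if $T=t+h_1(a)-f_1(a)$, an equation which implies $t<T$. By \eqref{eqTwoForms}, its right-hand side is
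\begin{equation}
\label{eqTheta}
\Theta(t,v_0,v_1)=t+\frac{(v_0+t)(v_0+t+v_1)}{v_0+t+2v_1}.
\end{equation}
The equation therefore reads
\[
2a^2+(3v_1-T-v_0)a-2v_1(T+v_0)=0,
\]
and its only positive root is $a=v_0+t^*$. The optimal instant is thus $t^*$ if $t^*>0$, and zero otherwise.
\end{proof}

\subsection{Two measures}

Let $v_0,v_1,v_2>0$, and extend $\topt$ by zero to nonpositive durations. For $u>0$ define
\[
\xi(u)=h_2^{-1}\bigl(h_1(u)\bigr)-f_1(u).
\]
This is the delay between the measures which makes their levels equal when the first peak is $u$. It is positive by Lemma~\ref{lemLevel}.

\begin{corollary}
For $n=2$ and $v_0,v_1,v_2>0$, the critical durations are
\begin{align*}
\Tc{2}&=\Theta(0,v_0\parallelsum v_1,v_2),\\
\Tc{1}&=\Theta(\xi(v_0),v_0\parallelsum v_1,v_2).
\end{align*}
The optimal schedule is $(0,0)$ if $T\leqslant\Tc{2}$ (regime~1). It is $(0,\topt(T,v_0\parallelsum v_1,v_2))$ if $\Tc{2}<T\leqslant\Tc{1}$ (regime~2). If $T>\Tc{1}$ (regime~3), it is the only solution with $0<t_1<t_2$ of
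\begin{align}
t_2-t_1&=\xi(v_0+t_1),\label{eqSysA}\\
t_2-t_1&=\topt\bigl(T-t_1,(v_0+t_1)\parallelsum v_1,v_2\bigr).\label{eqSysB}
\end{align}
\end{corollary}

\begin{proof}
For $\lambda_2\leqslant\lambda\leqslant\lambda_1$ one has $\tau_1=0$ and $h_2(m_2+\tau_2)=\lambda$, whence $\tau_3=\Theta(\tau_2,m_2,v_2)$ as in \eqref{eqTheta}. The values $\tau_2(\lambda_2)=0$ and $\tau_2(\lambda_1)=\xi(v_0)$ give the critical durations. When $t_1=0$, the cost is that of one measure with initial variance $m_2=v_0\parallelsum v_1$, which gives regime~2.

For $0<t_1<t_2$, equation \eqref{eqSysA} says that $h_1(a_1)=h_2(a_2)$. Equation \eqref{eqSysB} says that $t_2\leqslant T$ and $h_2(a_2)=a_3$, by criterion \eqref{eqEqual} for one measure. Together they are criterion \eqref{eqEqual} for two measures.
\end{proof}

\subsection{The cubic equation}

It remains to identify $\xi(u)$ with the root used in \cite[Theorem~6]{AAMJ}. Put $s=u+v_1$, $N=s^2(u+2v_1)$, $m=f_1(u)$, $y=m+v_2$ and $\Lambda=h_1(u)$. Since
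\[
h_2(a)=\frac{(a+v_2)^3-v_2^3}{(a+v_2)(a+2v_2)},
\]
the cubic
\[
P(x)=N\bigl[\Lambda(x+y)(x+y+v_2)-(x+y)^3+v_2^3\bigr]
\]
has the sign of $\Lambda-h_2(m+x)$ for $x\geqslant0$. So $\xi(u)$ is its only nonnegative root, and therefore its largest real root.

By \eqref{eqTwoForms}, $N(\Lambda-m)=us^3$, while $Nm=uv_1s(u+2v_1)$. Expanding $P(x)=Ax^3+Bx^2+Cx+D$ gives
\begin{align*}
A&=-N,\\
B&=N(\Lambda-3y)=us(u^2-3v_1^2)-3Nv_2,\\
C&=v_2B+yN(2\Lambda-3m)\\
&=v_2B+u^2(2u+3v_1)(uv_1+uv_2+v_1v_2),\\
D&=v_2^2N(2\Lambda-3m)+m(m+3v_2)N(\Lambda-m)\\
&=u^2s(v_1+v_2)(uv_1+2uv_2+3v_1v_2).
\end{align*}
For $u=v_0$ these are the coefficients \cite[Eqs.~(37)--(40)]{AAMJ}.

For example, if $v_0=v_1=v_2=1$, then $h_1=h_2$, so $\xi(1)=\frac12$. This gives $\Tc{2}=\frac3{10}$ and $\Tc{1}=\frac76$, the values reported in \cite{AAMJ}.

\section{Conclusion and Perspectives}

For a scalar Brownian motion and sensors used in a prescribed order, the optimal schedule is governed by one number $\lambda$, the variance at the end of the period. Sensor $k$ is used, in its turn, as soon as the variance is at least $h_k^{-1}(\lambda)$. A longer period raises all these thresholds, which explains the monotonicity of the instants. The regimes of \cite{AAMJ} record how many thresholds are already reached at time zero. For any $n$, the schedule can be computed by solving the monotone scalar equation $\tau_{n+1}(\lambda)=T$.

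Two questions raised in \cite{AAMJ} are not addressed here: the choice of the order of the sensors, and more general processes. In \eqref{eqAlpha} the order enters only through the lower bounds $m_k$, which may help with the first one.

\end{document}
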